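# Online Network Source Optimization with an Unknown Diffusion Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online source placement on a known undirected graph when the network process is heat diffusion with an unknown diffusion time. For a fixed number of sources, at most $Q$ observed nodes and a large horizon $T\ge\log^2Q$, the worst case over all weighted graphs is
$$\Theta\big(\sqrt T\,\log^{1/4}(QT)\big).$$
The rate does not depend on the size of the graph, its weights or its spectrum, and no bound on the diffusion time is needed. It is attained by Heat-Echo, an algorithm that imitates longer diffusions by drawing its source from a random walk. Layered graphs give the matching lower bound. Symmetry of the weights is essential: on directed graphs the regret can be $\Omega(T^{2/3})$ with a single observed node.

## 1 Introduction

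Heat and opinions spread along the edges of a network, and an operator who wants them to reach a target region must decide where to inject them. When the dynamics are uncertain, this decision has to be learned online. Toni and Frossard [1] model the unknown process as a polynomial of the graph Laplacian with $K$ coefficients. Their algorithm, Grab-UCB, has a regret bound of order $K\sqrt T$, up to logarithmic factors that involve the spectrum.

The main process in their experiments is the heat kernel $e^{-\tau L}$, which has only one unknown. Polynomial models do not exploit this: approximating $e^{-\tau\lambda}$ on $[0,\lambda_{\max}]$ takes degree of order $\sqrt{\tau\lambda_{\max}}$. Yet a single unknown does not make the problem trivial. The reward of a node may rise and fall with $\tau$, the weights may create many time scales, and the best source may lie outside the target, as observed in [1].

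We ask how much it costs not to know the diffusion time. The answer is that a network with $N$ nodes is no harder than a bandit with $\sqrt{\log N}$ arms, and that some networks are that hard. Moreover, $N$ can be replaced by $QT$, where $Q$ is the size of the target.

The key observation is that the learner can lengthen the diffusion. If it lets its source perform a random walk for time $s$ before activating it, the mean reward is that of diffusion time $\tau+s$. Learning then amounts to locating a known curve that has been shifted by an unknown amount. An entropy inequality shows that nearby shifts are cheap to compare.

Sec. 2 sets up the problem and Sec. 3 presents the algorithm for one source. Sec. 4 treats several sources and large graphs, and Sec. 5 gives the lower bounds. Secs. 6 and 7 discuss earlier work and conclude. Proofs are in the appendices.

## 2 Source Optimization under Heat Diffusion

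### 2.1 Problem Formulation

We use the model of [1]. The learner knows a finite undirected graph $\mathcal G$ with $N$ nodes, nonnegative weights $W$ and Laplacian $L=D-W$. It also knows a diagonal binary mask $M$ with $1\le\operatorname{tr}M\le Q$. In round $i$ it selects $h_i\in[0,1]^N$ with $\|h_i\|_0\le T_0$ and observes
$$w_i=M\big(e^{-\tau L}h_i+\xi_i\big),\qquad \xi_i\sim\mathcal N(0,\sigma_e^2I),$$
where $\tau\ge0$ is unknown and the noise is independent across rounds. The reward is $\mathbf 1^\top w_i$. We normalize its variance to one, so that $\sigma_e^2\operatorname{tr}M=1$.

Put $f_t=e^{-tL}M\mathbf 1\in[0,1]^N$. The mean reward is $r(h)=\langle h,f_\tau\rangle$, and the regret is
$$R_T=T\max_h r(h)-\mathbb E\sum_{i=1}^Tr(h_i).$$
We study
$$\mathfrak R(T,N,Q)=\sup_{\mathcal G,M}\ \inf_{\text{policies}}\ \sup_{\tau\ge0}R_T,$$
where $\mathcal G$ has at most $N$ nodes. The value $N=\infty$ allows all finite graphs. The letter $C$ denotes absolute constants, and $x_+=\max\{x,0\}$.

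### 2.2 Delayed Arms

Until Sec. 4 we take $T_0=1$ and $N\ge2$. We allow $f_t=e^{-tL}f_0$ with any known $f_0\in[0,1]^N$, and Gaussian noise of variance at most one.

An *arm* is a probability distribution $\nu$ on the nodes. To play it, the learner draws $X\sim\nu$, places a unit source at $X$, and records the reward $Y=f_\tau(X)+\text{noise}$. Let $m(t)=\max_xf_t(x)$. The *gap* of $\nu$ is $\Delta(\nu)=m(\tau)-r(\nu)$. Since $e^{-tL}$ is a stochastic matrix, $m$ is continuous and nonincreasing.

For a node $v$, the *arm with delay $s$* is $\mu_s=e^{-sL}e_v$, where $e_v$ is the indicator of $v$. By the semigroup property,
$$r(\mu_s)=f_{\tau+s}(v).\tag{1}$$
To compare two delays, put $\bar\mu=(\mu_s+\mu_{s'})/2$ and
$$\chi(s,s')^2=\sum_{x:\,\bar\mu(x)>0}\frac{(\mu_s(x)-\mu_{s'}(x))^2}{\bar\mu(x)}.$$

**Lemma 1:** *For $0<s\le s'$, we have $\chi(s,s')\le\sqrt{\tfrac12\log N}\,\log(s'/s)$.*

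This follows from a known bound on temporal Fisher information in stochastic thermodynamics [4, 5]. Appendix A gives a direct proof. From now on,
$$\Lambda=\big\lceil5\sqrt{\log N}\,\big\rceil .$$

## 3 Heat-Echo: Proposed Algorithm

The main subroutine receives a level $a$ and an accuracy $\varepsilon\in(0,1]$. It looks for a good arm under the guess that $m(\tau)\in[a-\varepsilon,a]$. The *cost* of a round in which it plays $\nu$ is $(a-r(\nu))_+$.

Let $I=\{t\ge0:a-\varepsilon\le m(t)\le a\}$. This is a closed interval, which we assume for now to be nonempty. Put $t_0=\min I$. If $I$ is bounded, put $t_1=\max I$. Otherwise choose $t_1>t_0$ such that $\|f_t-f_{t_1}\|_\infty\le\varepsilon$ for all $t\ge t_1$.

Let $v$ maximize $f_{t_1}$. All delayed arms start at $v$. Define
$$\psi(z)=a-f_{t_1+z}(v)\quad(z\ge t_0-t_1),\qquad F(s)=a-r(\mu_s)\quad(s\ge0).$$
The learner knows $\psi$. We have $\psi(0)\le\varepsilon$, and $\psi\ge0$ because $m$ is nonincreasing. If $\tau\in[t_0,t_1]$, then (1) gives
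$$F(s)=\psi(s-s^*),\qquad s^*=t_1-\tau.\tag{2}$$
We call $s^*$ the *lag*. The difficulty is that it may lie in any of a large number of dyadic ranges.

*Step 1: Comparison of delays.* Divide a *block* $[b,2b]$, with $2b\le t_1-t_0$, into $\Lambda$ equal *cells*. Let $J$ be a cell extended by $b/\Lambda$ on each side. Then $J\subset[b/2,\infty)$ and $|J|=3b/\Lambda$, so Lemma 1 gives
$$\chi(s,s')\le|s-s'|/|J|\qquad(s,s'\in J).\tag{3}$$
Fix a *window* $\omega>0$ such that $\rho=b/(\Lambda\omega)\in\{1,2,4,\dots\}$.

**Lemma 2:** *Let $A\subseteq J$, $\alpha>0$ and $\delta\in(0,1)$. In at most $C\alpha^{-2}\log(2/\delta)$ rounds, each of cost at most $\sup_AF_+$, one can compute estimates $\hat F$ and $\hat G$ such that, with probability at least $1-\delta$,*
$$|\hat F(s)-F(s)|\le\alpha,\qquad\big|\hat G(s,s')-(F(s')-F(s))\big|\le\alpha\rho^{-1/4}$$
*for all $s,s'\in A$ with $|s-s'|\le\omega$.*

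*Step 2: Search for an echo.* Put $\beta=\varepsilon\rho^{1/4}$ and $\bar\psi=\min\{\psi,11\varepsilon\}$. A point $s\in[b,2b]$ is a *$k$-echo* if
$$F(s)\le k\beta\quad\text{and}\quad F(s+z)-F(s)\ge\bar\psi(z)-k\varepsilon\ \text{ for all }|z|\le\omega.$$
Around an echo, $F$ rises roughly as much as $\bar\psi$ does around zero, or more. By (2), the lag is a 1-echo whenever it lies in the block.

**Lemma 3:** *There is a procedure Scan that, for every $\tau$, uses at most $C\Lambda\beta^{-2}\log(2/\delta)$ rounds and has expected total cost at most $C\Lambda\beta^{-1}\log(2/\delta)$. It returns a point of the block or nothing. With probability at least $1-\delta$, any returned point is a 5-echo, and a point is returned if the block contains a 1-echo.*

An echo need not be close to the lag, but it still restricts the lag. The lags compatible with an echo at $s$ lie in the known set
$$\mathcal C(s)=\big\{y\in[0,2b]:\ \psi(s+z-y)-\psi(s-y)\ge\bar\psi(z)-5\varepsilon\ \text{ for all }|z|\le\omega\big\}.$$

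**Lemma 4:** *If $y,y'\in\mathcal C(s)$ and $|y-y'|\le\omega$, then $\psi(y'-y)\le10\varepsilon$.*

Thus one arm serves all compatible lags in an interval of length $\omega$.

*Step 3: Construction of a shortlist.* A scan that finds nothing halves the range of the lag. A scan that finds an echo doubles the interval served by one arm. Either outcome halves $\rho$, so the costs form a geometric series, however many scales there are.

> **Algorithm 1: Shortlist$(a,\varepsilon)$**
>
> 1. If $I$ is empty, return the empty list. If $t_0=t_1$, return $e_v$.
> 2. Set $b=(t_1-t_0)/2$ and $\mathcal C=[0,2b]$. Set $\omega=2^{-j}b/\Lambda$, with the integer $j\ge0$ so large that $\psi\le10\varepsilon$ on $[-\omega,\omega]$.
> 3. While $b>\Lambda\omega$, run Scan on $[b,2b]$ with window $2\omega$, $\rho=b/(2\Lambda\omega)$ and $\delta=1/(20\rho)$.
>    - If it returns nothing, set $b\leftarrow b/2$.
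>    - If it returns $s$, set $\omega\leftarrow2\omega$ and then $\mathcal C\leftarrow\mathcal C(s)$.
> 4. Divide $[0,2b]$ into $2\Lambda$ intervals of length $\omega$. Pick a point $y\in\mathcal C$ in each interval that meets $\mathcal C$. Return these arms $\mu_y$, together with $e_v$.

**Lemma 5:** *For every $\tau$, Shortlist uses at most $C\Lambda/\varepsilon^2$ rounds, has expected total cost at most $C\Lambda/\varepsilon$, and returns at most $2\Lambda+1$ arms. If $m(\tau)\in[a-\varepsilon,a]$, then with probability at least $0.9$ one of them has gap at most $10\varepsilon$.*

*Step 4: Selection of the level.* The full algorithm keeps an incumbent arm, uses its reward to guess $a$, and tries to halve its gap in each phase. It calls the multi-armed bandit algorithm MOSS [2]. Below, $C_1$ and $C_2$ are large absolute constants.

> **Algorithm 2: Heat-Echo** (for $T\ge\Lambda$, stopped after $T$ rounds)
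>
> Let $p$ be the largest integer with $2^{-p}\ge\sqrt{\Lambda/T}$, and let $\nu_0$ be any arm. For $k=0,\dots,p-1$, put $\varepsilon_k=2^{-k}$ and $n_k=2(p-k)$, and do the following.
>
> 1. Run $n_k$ independent *trials*, each with three parts.
>    - Play $\nu_k$ for $\lceil20/\varepsilon_k^2\rceil$ rounds, and let $\hat r$ be the average reward.
>    - Run Shortlist$(\hat r-\varepsilon_k+j\varepsilon_k/80,\ \varepsilon_k/80)$ for $j=1,\dots,240$.
>    - Run MOSS on $\nu_k$ and the returned arms for $\lceil C_1\Lambda/\varepsilon_k^2\rceil$ rounds. The *candidate* is the average of the arms it played, with multiplicity.
> 2. Play $\nu_k$ and each candidate $\lceil C_2n_k/\varepsilon_k^2\rceil$ times. Let $\nu_{k+1}$ be the one with the highest average reward.
>
> Play $\nu_p$ in all remaining rounds.

**Proposition 1:** *With one source, Heat-Echo has regret $R_T\le C\sqrt{\Lambda T}$ for every $\tau\ge0$.*

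For $T<\Lambda$, this bound holds for any policy.

## 4 Several Sources and Large Networks

Several sources reduce to one source on a larger graph. Its nodes are the $T_0$-subsets of nodes, and its random walk is the symmetric exclusion process [7].

The dependence on $N$ can be removed because few nodes ever have a noticeable reward.

**Lemma 6:** *Let $\eta\in(0,1)$. There is a graph $\mathcal G'$ with at most $12Q^2/\eta^3$ nodes that shares with $\mathcal G$ a node set $B$ containing the mask, and whose rewards $f'_t$ have the following property. For all $t\ge0$, we have $|f_t-f'_t|\le\eta$ on $B$, and both $f_t$ and $f'_t$ are at most $\eta$ outside $B$.*

Appendix B combines these reductions with Proposition 1.

**Theorem 1:** *For every graph, mask and horizon, there is a policy that uses only the scalar rewards and satisfies, for all $\tau\ge0$,*
$$R_T\le C\,T_0^{5/4}\sqrt T\,\log^{1/4}\big(2\min\{N,\,QT_0T\}\big).$$

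## 5 Worst-Case Networks

Let $n\ge1$ be an integer and let $\theta\le1/2$ be a power of two. Take layers $V_0,\dots,V_{6n}$ of sizes
$$|V_j|=2^j\max\{1,2^{-3n}/\theta\}.$$
Join every node of $V_j$ to every node of $V_{j+1}$ with weight $2/|V_{j+1}|$. Join all pairs within the middle layer $V_{3n}$ with weight $\kappa/|V_{3n}|$. The mask selects a fraction $\theta$ of the middle layer.

Heat crosses the layers at unit speed and, by time $n$, spreads over about $\sqrt n$ of them. The times $\tau\in[n,2n]$ therefore call for about $\sqrt n$ different placements.

**Lemma 7:** *For each $T_0$ there are $c,n_0>0$ with the following property. If $n\ge n_0$ and $T\ge n^{3/2}$, one can choose $\kappa$ and $\theta\in[c\,n^{3/4}/\sqrt T,\ n^{3/4}/\sqrt T]$ so that every policy has $R_T\ge c\,n^{1/4}\sqrt T$ for some $\tau\in[n,2n]$. The policy may use the whole vectors $w_i$.*

**Theorem 2:** *Fix $T_0$. If $T$ is large enough, $Q\le N$ and $\log^2Q\le T\le N\le\infty$, then*
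$$\mathfrak R(T,N,Q)=\Theta\big(\sqrt T\,\log^{1/4}(QT)\big),$$
*with constants that depend only on $T_0$.*

With one source and one observed node, the minimax regret over all graphs is thus $\Theta(\sqrt T\log^{1/4}T)$.

The layers grow exponentially because this is how the construction obtains a drift from symmetric weights. A directed graph can produce the same drift along a path. In the directed model, $D$ holds the out-degrees and the response is $e^{-\tau L^\top}h$.

**Theorem 3:** *Fix $T_0$. For large $N$ and $T$, the minimax regret over directed graphs with at most $N$ nodes and one observed node is $\Omega(\min\{N^{1/4}\sqrt T,\ T^{2/3}\})$.*

## 6 Related Work

The closest work is [1], which introduced the model. For one source, ignoring all structure gives regret $O(\sqrt{NT})$ [2]. Spectral bandits [8] replace $N$ by an effective dimension determined by the spectrum. Low-dimensional linear models cannot be accurate on all weighted graphs: disjoint edges with widely separated weights already give reward curves close to $N/2$ different step functions of $\tau$.

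Bandits with one unknown scalar have been studied with linear rewards [9] and with monotone rewards whose inverses are Hölder continuous [10]. Heat rewards satisfy neither assumption. General structured bandits admit instance-dependent guarantees [11, 12] and characterizations by complexity measures that must be evaluated for each class [13]. We know of no earlier determination of the minimax rate for heat kernels.

Several tools are borrowed. The inequality behind Lemma 1 is Eq. (36) of Nishiyama and Hasegawa [5], and it is closely related to the uncertainty relation of Liu, Gong and Ueda [4]. Lemma 2 combines chaining, used in bandits in [14], with importance weighting between overlapping arms, as in [15]. Replacing a bandit run by the average of its plays appears in [16]. Lemma 7 ends with the standard change of measure of [17]. The contributions here are the reduction to a shift problem, the echo search, and the resulting matching bounds.

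## 7 Conclusions

On undirected networks, an unknown diffusion time costs $\Theta(\sqrt T\log^{1/4}(QT))$ in the worst case. The exponent $1/4$ comes from two square roots. A walk on $N$ nodes measures time to relative precision at best of order $1/\sqrt{\log N}$, and regret grows as the square root of the number of alternatives.

We have not determined the optimal dependence on $T_0$, and Theorem 2 does not cover $T>N$. Heat-Echo is designed to establish the statistical rate. Its constants are large, and we make no claim about its running time.

## A Proof of Lemmas 1–6

We use three standard facts.

- **Median of means.** If $\mathbb EZ^2\le2d^2$ and $|\mathbb EZ|\le d$, then $\mathbb EZ$ can be estimated within $\alpha$, with probability at least $1-\delta$, from at most $C(d/\alpha)^2\log(2/\delta)$ independent samples. When $d\le\alpha$, we output zero and take no samples.
- **Median elimination** [6]. Given $k$ arms with rewards in $[0,1]$, at most $Ck\log(2/\delta)$ pulls suffice to find, with probability at least $1-\delta$, an arm whose mean is within $1/2$ of the best.
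- **MOSS** ([2]; [3, Theorem 9.1]). On $k$ arms with means in $[0,1]$ and sub-Gaussian variance proxy at most 2, the expected regret in $n\ge k$ rounds is at most $C\sqrt{kn}$.

### A.1 Proof of Lemma 1

Restrict to the component of $v$, on which $q=\mu_s$ is positive for $s>0$. Dots denote derivatives in $s$. Put
$$g=s\dot q,\qquad \ell_x=g_x/q_x,\qquad \Phi=\sum_xq_x\ell_x^2,\qquad H=-\sum_xq_x\log q_x.$$
Since $\dot q=-Lq$ and $\dot g=-Lq-Lg$,
$$\begin{aligned}\dot\Phi&=-2\ell^\top Lq-2\ell^\top Lg+(\ell^2)^\top Lq\\&=\sum_{\{x,y\}}W_{xy}\big[-2(\ell_x-\ell_y)(q_x-q_y)-(q_x+q_y)(\ell_x-\ell_y)^2\big].\end{aligned}$$
Complete the square, and use that the logarithmic mean is at most the arithmetic mean:
$$\dot\Phi\le\sum_{\{x,y\}}W_{xy}\frac{(q_x-q_y)^2}{q_x+q_y}\le\frac12\sum_{\{x,y\}}W_{xy}(q_x-q_y)\log\frac{q_x}{q_y}=\frac12\dot H.$$
By analyticity, $q_x=c_xs^{k_x}(1+O(s))$ and $\ell_x\to k_x$ as $s\to0$, for some integer $k_x\ge0$. Hence $\Phi\to0$. Also $H\to0$, so $\Phi\le H/2\le\frac12\log N$. Finally,
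$$\chi(s,s')\le2\big\|\sqrt{\mu_s}-\sqrt{\mu_{s'}}\big\|_2\le\int_s^{s'}\sqrt{\Phi(u)}\,\frac{du}u.\qquad\square$$

### A.2 Proof of Lemma 2

Suppose that $s,s'\in A$ and $|s-s'|\le d|J|$. Play $\bar\mu=(\mu_s+\mu_{s'})/2$, whose cost is at most $\sup_AF_+$, and form
$$Z=\frac{\mu_s(X)-\mu_{s'}(X)}{\bar\mu(X)}\,Y.$$
Then $\mathbb EZ=F(s')-F(s)$. By (3) and Cauchy–Schwarz, $|\mathbb EZ|\le d$. Since $\mathbb E[Y^2\mid X]\le2$, also $\mathbb EZ^2\le2d^2$. Median of means therefore applies to this increment. It also estimates a single value $F(s)$, using $Z=Y$ and $d=1$.

For each depth $k\ge0$, partition $J$ into $2^k$ equal intervals. Choose a representative in $A$ for each interval that meets $A$. For $k\ge1$, link each representative to that of its parent interval and to those of the adjacent intervals of the same depth. There are at most $2^{k+1}$ links at depth $k$, each of length at most $2^{1-k}|J|$.

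Put $\alpha_k=2^{-k/4}\alpha/14$. Estimate $F$ at the root within $\alpha_0$, with failure probability $\delta/2$. Estimate the increment on each depth-$k$ link within $\alpha_k$, with failure probability $\delta4^{-k-1}$. The failure probabilities sum to at most $\delta$. Only finitely many links need samples, and the number of rounds is at most
$$C\alpha^{-2}\sum_{k\ge0}2^k4^{-k}2^{k/2}\big(k+\log(2/\delta)\big)\le C\alpha^{-2}\log(2/\delta).$$

Let $s_k$ be the depth-$k$ representative of $s\in A$. Then $s_k\to s$, and $F$ is continuous. Define $\hat F(s)$ by adding the estimates along $s_0,s_1,\dots$. Since $\sum_{l\ge k}\alpha_l\le7\alpha_k$, its error is at most $\alpha$.

Now take $2^k=\rho$, so that depth-$k$ intervals have length $3\omega$. If $|s-s'|\le\omega$, then $s_k$ and $s'_k$ are equal or linked. Define $\hat G(s,s')$ by adding the estimates along the chain from $s$ to $s_k$, then to $s'_k$, then to $s'$. Its error is at most $\alpha_k+2\sum_{l>k}\alpha_l\le14\alpha_k=\alpha\rho^{-1/4}$. $\square$

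### A.3 Proof of Lemma 3

*Surveying one cell.* Fix $\gamma\in(0,1)$. Put $\beta_j=2^j\beta$, let $j_0\ge0$ be minimal with $\beta_{j_0}\ge1$, and set $A_{j_0+1}=J$. For $j=j_0,\dots,0$, apply Lemma 2 to $A_{j+1}$ with accuracy $\beta_j$ and failure probability $\gamma4^{-j-1}$, and put
$$A_j=\{s\in A_{j+1}:\hat F(s)\le17\beta_j\}.$$
An empty set needs no samples. The survey outputs $A_0$ and the last estimates.

With probability at least $1-\gamma$, every stage succeeds. In that case $A_0$ contains all $s\in J$ with $F(s)\le16\beta$. On $A_0$, the errors of $\hat F$ and $\hat G$ are then at most $\beta$ and $\varepsilon$, respectively.

*Cost of a survey.* Initially $F\le a\le2\le18\beta_{j_0+1}$. If stage $l$ succeeds, then $F\le18\beta_l$ on $A_l$ and on all later sets. Considering the last successful stage before stage $j$ gives
$$\mathbb E\sup_{A_{j+1}}F_+\le18\beta_{j+1}+\sum_{l>j}4^{-l}\cdot18\beta_{l+1}\le C\beta_j.$$
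Stage $j$ uses at most $C\beta_j^{-2}(j+\log(2/\gamma))$ rounds. A survey therefore uses at most $C\beta^{-2}\log(2/\gamma)$ rounds and has expected cost at most $C\beta^{-1}\log(2/\gamma)$.

*Detecting echoes.* Call a point $s$ of the cell an *empirical $k$-echo* if $s\in A_0$, $\hat F(s)\le k\beta$, and
$$\hat G(s,s')\ge\bar\psi(s'-s)-k\varepsilon\quad\text{for all }s'\in A_0\text{ with }|s'-s|\le\omega.$$
Suppose that the survey succeeds and $k\le4$. Then every $k$-echo in the cell is an empirical $(k+1)$-echo. Conversely, every empirical $k$-echo is a $(k+1)$-echo. For this, only points $s'\in J\setminus A_0$ need checking, and they satisfy
$$F(s')-F(s)>16\beta-5\beta\ge11\varepsilon\ge\bar\psi(s'-s).$$

*Scanning the block.* Treat the $\Lambda$ cells as bandit arms. A pull is a fresh survey with $\gamma=1/10$, and it pays one if there is an empirical 2-echo and zero otherwise. A cell containing a 1-echo has mean at least $0.9$. A cell containing no 3-echo has mean at most $0.1$.

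Run median elimination with failure probability $\delta/2$. If it succeeds and the block contains a 1-echo, the selected cell contains a 3-echo. Survey the selected cell once more with $\gamma=\delta/2$, and return an empirical 4-echo if there is one. The two implications above give correctness. Summing over the surveys gives the bounds on rounds and cost. $\square$

### A.4 Proof of Lemma 4

Let $u=y'-y$. Apply the defining inequality of $\mathcal C(s)$ to $y$ with $z=-u$, and to $y'$ with $z=u$:
$$\psi(s-y')-\psi(s-y)\ge\bar\psi(-u)-5\varepsilon,\qquad\psi(s-y)-\psi(s-y')\ge\bar\psi(u)-5\varepsilon.$$
Adding gives $\bar\psi(u)+\bar\psi(-u)\le10\varepsilon$. Both terms are nonnegative and the truncation level is $11\varepsilon$, so $\psi(u)\le10\varepsilon$. $\square$

### A.5 Proof of Lemma 5

Whatever the scans return, $\rho$ decreases through powers of two down to 1, and the loop ends with $b=\Lambda\omega$. By Lemma 3, the number of rounds and the expected cost are at most
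$$\frac{C\Lambda}{\varepsilon^2}\sum_\rho\rho^{-1/2}\log(40\rho)\quad\text{and}\quad\frac{C\Lambda}\varepsilon\sum_\rho\rho^{-1/4}\log(40\rho).$$
Both sums are bounded by an absolute constant. Some scan fails with probability at most $\sum_\rho1/(20\rho)\le1/10$.

Let $\tau\in I$. If $\tau\ge t_1$, then $e_v$ has gap at most $2\varepsilon$. Otherwise (2) holds. If no scan fails, the following statement holds throughout the loop:

> $s^*\in\mathcal C\cap[0,2b]$, and $\psi(y'-y)\le10\varepsilon$ for all $y,y'\in\mathcal C$ with $|y-y'|\le\omega$.

It holds initially by the choice of $\omega$. If a scan returns nothing, its block contains no 1-echo, so $s^*<b$ and we may halve $b$. If it returns $s$, then $s$ is a 5-echo. Hence $s^*\in\mathcal C(s)$ by (2), and Lemma 4 applies with the doubled window.

At the end, some selected $y\in\mathcal C$ is within $\omega$ of $s^*$. Then $\Delta(\mu_y)\le F(y)=\psi(y-s^*)\le10\varepsilon$. $\square$

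### A.6 Proof of Lemma 6

Let $B=\{x:\sup_tf_t(x)>\eta\}$, which contains the mask. Diagonalizing $L$ gives
$$\|f_t-f_{t'}\|_2^2\le\|f_t\|_2^2-\|f_{t'}\|_2^2\qquad(t\le t').$$
Group the times by the value of $\lfloor4\|f_t\|_2^2/\eta^2\rfloor$. There are at most $5Q/\eta^2$ groups, and vectors in the same group are within $\eta/2$ of each other. Choose one vector from each group. Every node of $B$ has value above $\eta/2$ in a chosen vector. Each vector has at most $2Q/\eta$ such entries, because $\|f_t\|_1\le Q$. Hence $|B|\le10Q^2/\eta^3$.

Keep the edges within $B$, and replace the other nodes by $n'=\lceil Q/\eta\rceil$ new nodes. Join each new node to $x\in B$ with weight $\frac1{n'}\sum_{y\notin B}W_{xy}$. The new graph has at most $12Q^2/\eta^3$ nodes. By symmetry and conservation of mass, $f'_t\le Q/n'\le\eta$ on the new nodes.

The two Laplacians have the same principal submatrix $L_B$. On $B$, the difference $u_t=f_t-f'_t$ satisfies $u_0=0$ and $\dot u_t=-L_Bu_t+\phi_t$, where
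$$|\phi_t(x)|\le\eta\sum_{y\notin B}W_{xy}=\eta(L_B\mathbf 1)(x).$$
Since $e^{-sL_B}$ has nonnegative entries, we obtain the entrywise bound
$$|u_t|\le\eta\int_0^te^{-sL_B}L_B\mathbf 1\,ds=\eta\big(\mathbf 1-e^{-tL_B}\mathbf 1\big)\le\eta\mathbf 1.\qquad\square$$

## B Regret Bound Derivation

### B.1 Proof of Proposition 1

Gaps are nonnegative, so it suffices to bound the regret of all $p$ phases followed by $T$ further rounds. Write $\Delta_k=\Delta(\nu_k)$ and $\varepsilon_p=2^{-p}$. The rewards of every arm are sub-Gaussian with variance proxy at most 2.

*One trial.* Condition on $\nu_k$. We have $\mathbb E(\hat r-r(\nu_k))^2\le\varepsilon_k^2/10$. During a call to Shortlist with level $a$, the regret of a round is at most its cost plus
$$(m(\tau)-a)_+\le\Delta_k+|\hat r-r(\nu_k)|+\varepsilon_k.$$
MOSS runs on $O(\Lambda)$ arms, one of which is $\nu_k$. For large $C_1$, the gap of the candidate exceeds the smallest gap in that list by at most $\varepsilon_k/80$ in expectation. The candidate thus has expected gap at most $\Delta_k+\varepsilon_k$. By Lemma 5, the expected regret of the trial is at most
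$$C\Lambda(\Delta_k+\varepsilon_k)/\varepsilon_k^2.\tag{4}$$

Suppose that $\Delta_k\le\varepsilon_k$. Each of the following has probability at least $0.9$, given the preceding ones.

- By Chebyshev's inequality, $|\hat r-r(\nu_k)|\le\varepsilon_k$. Then $m(\tau)\in[\hat r-\varepsilon_k,\hat r+2\varepsilon_k]$, so one of the 240 guesses is correct.
- By Lemma 5, that call returns an arm with gap at most $\varepsilon_k/8$.
- By Markov's inequality, the candidate is within $\varepsilon_k/8$ of the best listed arm.

Hence the candidate has gap at most $\varepsilon_k/4$ with probability at least $1/2$.

*Selection.* Let $E_k$ be the largest estimation error in part 2 of phase $k$, and put $\zeta_k=(2E_k-\varepsilon_k/4)_+$. We have
$$\mathbb P(E_k>x)\le2(n_k+1)\exp\!\big(-C_2n_kx^2/(4\varepsilon_k^2)\big).$$
For large $C_2$, it follows that $\mathbb P(\zeta_k>0)\le2^{-n_k}$ and $\mathbb E\zeta_k\le2^{-n_k}\varepsilon_k$. The new gap $\Delta_{k+1}$ exceeds the smallest gap among $\nu_k$ and the candidates by at most $\varepsilon_k/4+\zeta_k$.

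Say that phase $k$ fails if $\Delta_k\le\varepsilon_k$ but $\Delta_{k+1}>\varepsilon_{k+1}$. This requires that all $n_k$ trials miss or that $\zeta_k>0$, so it has probability at most $2\cdot2^{-n_k}$.

Since $\Delta_0\le\varepsilon_0$, we have $\Delta_k\le\varepsilon_k$ if no earlier phase fails. If the first failure is in phase $j<k$, then $\Delta_k\le2\varepsilon_j+\sum_l\zeta_l$. Therefore
$$\mathbb E\Delta_k\le\varepsilon_k+5\sum_{j<p}2^{-n_j}\varepsilon_j\le\varepsilon_k+5\varepsilon_p\le6\varepsilon_k.$$

*Summation.* By (4) and the bound on the candidates' expected gaps, phase $k$ has expected regret at most $Cn_k^2\Lambda/\varepsilon_k$. Thus
$$R_T\le C\Lambda\sum_{k<p}(p-k)^22^k+6T2^{-p}\le C\Lambda2^p+6T2^{-p}\le C\sqrt{\Lambda T}.\qquad\square$$

### B.2 Proof of Theorem 1

We may assume $T_0<N$, since otherwise $h=\mathbf 1$ is optimal. As $f_\tau\ge0$, some optimal action is the indicator of a $T_0$-set.

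Form a graph on these sets by joining $S$ to $(S\setminus\{x\})\cup\{y\}$ with weight $W_{xy}$, for $x\in S$ and $y\notin S$. Let $\tilde L$ be its Laplacian, and put $\tilde f_t(S)=T_0^{-1}\sum_{x\in S}f_t(x)\in[0,1]$. Pairs inside $S$ cancel, so
$$(\tilde L\tilde f_t)(S)=\frac1{T_0}\sum_{x\in S,\,y\notin S}W_{xy}\big(f_t(x)-f_t(y)\big)=\frac1{T_0}\sum_{x\in S}(Lf_t)(x)=-\partial_t\tilde f_t(S).$$
After dividing rewards by $T_0$, this is a one-source problem on at most $N^{T_0}$ nodes. Proposition 1 gives
$$R_T\le CT_0^{5/4}\sqrt T\log^{1/4}N.\tag{5}$$

Next apply Lemma 6 with $\eta=1/(2T_0T)$. Run the policy for $\mathcal G'$ on $\mathcal G$, omitting any source outside $B$. The mean reward of each action changes by at most $T_0\eta$. The optimal value on $\mathcal G$ exceeds that on $\mathcal G'$ by at most $T_0\eta$.

The two laws of the policy's history have Kullback–Leibler divergence at most $T(T_0\eta)^2/2$. By Pinsker's inequality, their total variation distance is at most $1/(4\sqrt T)$. The sum of the gaps lies in $[0,T_0T]$, so
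$$R_T(\mathcal G)\le R_T(\mathcal G')+1+T_0\sqrt T/4.$$
Apply (5) to $\mathcal G'$, which has at most $96Q^2(T_0T)^3$ nodes, and use whichever of the two policies has the smaller bound. $\square$

## C Lower Bound Derivation

### C.1 Proof of Lemma 7

*Observations.* The layer index $U_t$ of the random walk moves up at rate 2 and down at rate 1, with jumps out of $\{0,\dots,6n\}$ suppressed. Let $q_t(j)=\mathbb P_j(U_t=3n)$.

Vectors that are constant on each layer form an invariant subspace of $L$. Zero-sum vectors supported on one layer are eigenvectors, with eigenvalue $3+\kappa$ for the middle layer. Thus, for $x\in V_j$ and $y\in V_{3n}$,
$$\big|e^{-tL}(y,x)-q_t(j)/|V_{3n}|\big|\le e^{-(3+\kappa)t}.$$
Let $\tau\in[n,2n]$. By Pinsker's inequality, dropping this error changes the regret by $o(1)$ as $\kappa\to\infty$, uniformly over policies. We drop it and take $\kappa$ large at the end.

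All observed nodes then have the same mean, and
$$r(h)=\theta\sum_jq_\tau(j)\sum_{x\in V_j}h_x.$$
Since $\sigma_e^2\operatorname{tr}M=1$, the divergence between pure noise and the observed vector is $r(h)^2/2$.

*Walk estimates.* Let $Z_t$ be the unrestricted walk on $\mathbb Z$, started at zero and driven by the same jumps. It has mean $t$ and variance $3t$. By Kolmogorov's inequality, $\sup_{t\le2n}|Z_t-t|\le n/4$ with probability at least $1-96/n$.

On this event, all increments of $Z$ within $[0,2n]$ have absolute value below $3n$. Neither $U$ nor $j+Z$ can then travel from an endpoint to $3n$; for $U$, consider its last visit to an endpoint. The two walks agree until an endpoint is reached. Hence
$$|q_t(j)-\mathbb P(Z_t=3n-j)|\le96/n\qquad(t\le2n).\tag{6}$$

For $t\in[n,2n]$, split $Z_t$ into its increments over the two halves of $[0,t]$. These are independent and have variance at most $3n$. Each has point masses at most $n^{-1/2}$, because its number of upward jumps is Poisson with mean at least $n$. If $Z_t=z$, one half deviates from its mean by at least $|z-t|/2$. Chebyshev's inequality gives
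$$\mathbb P(Z_t=z)\le n^{-1/2}\min\{1,\ 24n/(z-t)^2\}.\tag{7}$$
It also gives $\mathbb P(|Z_t-t|\le\sqrt{12n})\ge1/2$. Some integer in this range therefore has mass at least $1/(16\sqrt n)$.

Put $\bar k=\lfloor\sqrt n\rfloor$ and $u=\theta/\sqrt n$. For $1\le k\le\bar k$, let $r_k$ be the mean reward at $\tau_k=n+k\sqrt n$. For large $n$, the last estimate together with (6) and (7) gives
$$\max_hr_k(h)\ge u/20,\qquad\sum_kr_k(h)\le C_3u\ \text{ for every action }h,\tag{8}$$
where $C_3=CT_0\ge1$.

*Change of measure.* Fix a policy. Let $\mathbb P_k$ be the law of its history under $\tau_k$, and $\mathbb P_0$ the law under pure noise. Put $S_k=\sum_{i\le T}r_k(h_i)\in[0,C_3uT]$. By (8),
$$\sum_k\mathbb E_0S_k\le C_3uT,\qquad\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le C_3^2u^2T/2.$$
Pinsker's and Jensen's inequalities give
$$\frac1{\bar k}\sum_k\mathbb E_kS_k\le C_3uT\Big(\frac1{\bar k}+\frac{C_3u}2\sqrt{T/\bar k}\Big).\tag{9}$$
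Take $n_0$ so large that $\bar k\ge80C_3$. Let $\theta$ be the largest power of two for which $u\le\sqrt{\bar k/T}/(40C_3^2)$. Then $\theta$ lies in the stated range, and $\theta\le1/2$ because $T\ge n^{3/2}$.

The right side of (9) is now at most $uT/40$. By (8), the regret under some $\tau_k$ is at least $uT/40\ge c\,n^{1/4}\sqrt T$. $\square$

### C.2 Proof of Theorems 2 and 3

The upper bound in Theorem 2 is Theorem 1. For the lower bound, apply Lemma 7 with $n=\lfloor\frac1{30}\log_2(QT)\rfloor$. The assumption $\log^2Q\le T$ gives $n\le\sqrt T$, so $T\ge n^{3/2}$.

The mask has $\max\{1,2^{3n}\theta\}$ nodes. This is at most $Q$, since $2^{3n}\theta\le2^{4n}/\sqrt T\le\sqrt Q$. For large $T$, the number of nodes is at most
$$2^{6n+1}/\theta\le(2/c)(QT)^{1/5}\sqrt T\le(2/c)\max\{Q,T\}^{9/10}\le N.$$
This proves Theorem 2.

For Theorem 3, take a path on $\{0,\dots,6n\}$ with forward arcs of weight 2 and backward arcs of weight 1. Split the middle node into $x_1$ and $x_2$. Both copies keep its outgoing arcs, and each incoming arc is divided between them in proportions $\theta$ and $1-\theta$. Add an arc $x_2\to x_1$ of weight $\kappa\theta$ and an arc $x_1\to x_2$ of weight $\kappa(1-\theta)$. Observe only $x_1$.

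A unit source at position $j$ produces the mean observation $\theta q_\tau(j)$, up to an error of at most $e^{-(3+\kappa)\tau}$. The proof of Lemma 7 therefore applies unchanged, on a graph with $6n+2$ nodes. Taking $n=\lfloor\min\{(N-2)/6,\ T^{2/3}\}\rfloor$ gives the result. $\square$
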